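# Limits of sup-norm estimation and model selection for a sparse linear model with heavy-tailed and dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the linear model $y=X\beta+\epsilon$ with $p\le n$, a bounded fixed design, and non-stationary errors that have $m>2$ moments and physical dependence of polynomial order $\alpha$. For designs whose singular values have order $\sqrt n$, it finds, up to logarithms, the minimax sup-norm error of estimating an $n^\sigma$-sparse $\beta$, in the worst case over designs and errors. The Gaussian rate $\sqrt{\log n/n}$ is attainable for $\sigma<\frac{m\alpha}{2(m\alpha+1)}$. Above this value every estimator loses a power of $n$, and for $\sigma>\frac12+\frac1m$ no estimator improves on the least squares rate $n^{1/m-1/2}$.

For designs with smallest singular value at least of order $n^\eta$, the paper finds the exact exponent of the weakest selectable signal, in a sparsity range that contains the one of Zhang and Politis (2021). They require signals polynomially larger than $n^{3/m-\eta}$. Under their other assumptions, their ridge method reaches $n^{1/m-\eta}$ and no further, while the limit for all methods has order $n^{-\eta}\sqrt{\log n}$. Polynomial-time algorithms attain all the upper bounds.

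## 1 Introduction

A simple way to fit a sparse linear model is to threshold a linear estimator; see Shao and Deng [3] and Zhang and Politis [2]. Zhang and Politis [1] extended this approach to heteroskedastic, non-stationary errors with $m$ moments and polynomially decaying physical dependence (Wu [4]). If the design is bounded and its smallest singular value is at least of order $n^\eta$, their debiased ridge estimator has sup-norm error $O_p(n^{1/m-\eta})$. Model selection consistency follows from this bound, and their Gaussian approximation and bootstrap theorems rely on it.

With Gaussian errors, the factor $n^{1/m}$ would be $\sqrt{\log n}$. It is natural to ask whether the loss belongs to the proof, to the estimator, or to the model.

For independent errors, the literature suggests that heavy tails are harmless once the design is bounded. Lounici [7] obtained a nearly Gaussian sup-norm rate from two moments, assuming that correlations between columns have order $1/s$, where $s$ is the sparsity. Sun et al. [8] and Minsker et al. [9] obtained Gaussian rates for robust estimators in Euclidean-type losses. In the other direction, Comminges et al. [10] proved that polynomial tails slow down every estimator in the sparse vector model, where each parameter is observed once. They attributed this to the degenerate design, and asked what happens between degenerate and well spread designs. We also refer to Gao and Stoev [11] for support recovery in that model.

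For dependent errors, Wu and Wu [5] and Han and Tsay [6] derived upper bounds for particular estimators. Recent Fuk–Nagaev inequalities appear in [12, 13]. These concern linear statistics, so even a sharp inequality does not limit a robust estimator. Xu et al. [14] studied tail-robust estimators under geometric decay of dependence. We do not know of a lower bound for all estimators that captures the joint effect of moments, dependence and sparsity in the setting of [1].

This paper proves such bounds together with matching upper bounds. Suppose the design is bounded, all its singular values have order $\sqrt n$, and $s=n^\sigma$. Then the minimax sup-norm error is as follows.

| Sparsity exponent | Minimax error |
|---|---|
| $\sigma<\frac{m\alpha}{2(m\alpha+1)}$ | $\sqrt{\log n/n}$ |
| $\frac{m\alpha}{2(m\alpha+1)}\le\sigma\le\frac12+\frac1m$ | $n^{-\frac12+\frac{2(m\alpha+1)\sigma-m\alpha}{2m\alpha+m+2}}$, up to logarithms |
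| $\sigma>\frac12+\frac1m$ | $n^{1/m-1/2}$ |

The lower bounds use designs with entries in $\{0,\pm1\}$ and condition number below $3$. They hold even if the law of the errors is known. So a bounded, well conditioned design does not protect against heavy tails. For i.i.d. errors the loss starts at $s=\sqrt n$, and dependence moves this point strictly down.

We also determine how far the threshold, the weak signal condition and the moment condition in the selection theorem of [1] can be relaxed.

Several ingredients come from earlier work. The algorithm combines a one-step correction (Zhang and Zhang [16]), the median of means (see Lugosi and Mendelson [17]), iterative hard thresholding [18] and the Dantzig selector [19, 20]. Its analysis uses an exponential supermartingale of Bercu and Touati [21]. Hiding a signal among large errors is the idea of [10], and moment matching goes back to Lepski et al. [22] and Cai and Low [23]. Our additions are a design in which many small coefficients make one large coefficient look like a burst of dependent errors, and a maximal inequality showing that such bursts are the worst case.

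Section 2 gives the notation and assumptions, and section 3 states the main results. Section 4 presents the algorithm and section 5 the least favorable model. Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

We observe $y=X\beta+\epsilon\in\mathbf R^n$. The matrix $X=(x_{ij})$ is nonrandom, has size $n\times p$, and has singular values $\lambda_1\ge\dots\ge\lambda_p$. For a vector $a$, $|a|_r$ is its $\ell_r$ norm and $|a|_0$ is its number of nonzero entries. The vector $\mathbf 1_B$ is the indicator of a set $B$, and $\mathbf 1_J=\mathbf 1_{\{J\}}$. For a random variable, $\|Y\|_m=(\mathbf E|Y|^m)^{1/m}$. Define $\mathcal N_b=\{j:|\beta_j|>b\}$.

As in [1], $\epsilon_i=g_i(\dots,e_{i-1},e_i)$ with independent $e_i$, $i\in\mathbf Z$. The functions $g_i$ may depend on $n$. Let $\epsilon_{i,j}$ be $\epsilon_i$ with $e_{i-j}$ replaced by an independent copy, and define
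$$\delta_j=\max_{i\le n}\|\epsilon_i-\epsilon_{i,j}\|_m,\qquad \Theta_k=\sum_{j\ge k}\delta_j .$$
The numbers $0<\eta\le1/2$, $m>2$, $\alpha>0$ and $0<c_b<1$ are fixed throughout.

**Assumptions**

1. $p\le n$, $\max_{i,j}|x_{ij}|\le1$, and $2\sqrt n\ge\lambda_1\ge\lambda_p\ge n^\eta/5$.

2. $\mathbf E\epsilon_i=0$ and $\|\epsilon_i\|_m\le C_\epsilon$ for all $i$, and $\Theta_k\le C_\epsilon(k+1)^{-\alpha}$ for all $k\ge0$. Here $C_\epsilon$ is a fixed constant, sufficiently large in terms of $m$ and $\alpha$.

3. (For model selection, with parameters $s,h,b$.) Every $j$ satisfies $|\beta_j|\le c_bb$ or $|\beta_j|\ge b/c_b$. Besides,
$$|\mathcal N_b|\le s\quad\text{and}\quad\max_{i\le n}\Big|\sum_{j\notin\mathcal N_b}x_{ij}\beta_j\Big|\le h .$$

In each theorem, suprema run over all $(p,X,\epsilon,\beta)$ allowed by its hypotheses, and $O_p$, $o_p$ are uniform over this class. Procedures may be randomized and may depend on the parameters of the class. The letter $C$ denotes constants that do not depend on $n$ or on the member of the class.

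We call selection *possible* if some procedure has $\sup Prob(\widehat{\mathcal N}\ne\mathcal N_b)\to0$. We call it *impossible* if every procedure has $\liminf_n\sup Prob(\widehat{\mathcal N}\ne\mathcal N_b)\ge1/2$.

**Remark 1.** Assumptions 1 and 2 have the form of assumptions 1 and 2 in [1]. Assumption 3 collects the sparsity, gap and weak signal conditions from assumptions 3 to 5 there. That paper further requires
$$m>3/\eta,\qquad\alpha>1,\qquad s=o(n^{\eta-1/m}),\qquad h=o(n^{(1/m-\eta)/2}),\tag{1}$$
and $b=C_bn^{-\nu}$ with $0<\nu<\eta-3/m$. It also bounds $\mathbf E\epsilon\epsilon^T$ from below, and all our examples satisfy $\mathbf E\epsilon\epsilon^T\succeq I_n$. Our upper bounds hold with any other constants in assumption 1.

The results are expressed through
$$\kappa_0=\frac1{m\alpha+1},\qquad\phi(\kappa)=\frac{1-\kappa}m-\alpha\kappa,\qquad
\psi(u)=\min\left\{\frac1m,\ \max\left(0,\frac{1+2(m\alpha+1)u}{2m\alpha+m+2}\right)\right\}.$$
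If $k=\lceil n^\kappa\rceil$, then $(n/k)^{1/m}k^{-\alpha}$ has order $n^{\phi(\kappa)}$. Note that $\phi(\kappa_0)=0$.

Let $\kappa(u)$ be the point of $[0,\kappa_0]$ nearest to $\frac{2(1-mu)}{2m\alpha+m+2}$. Direct calculation gives $\phi(\kappa(u))=\psi(u)$ for all $u$, and
$$u+\frac{\kappa(u)}2\le\psi(u)\ \text{ if }u\le\frac1m,\qquad u+\frac{\kappa(u)}2\ge\psi(u)\ \text{ if }u\ge-\frac{\kappa_0}2 .\tag{2}$$

## 3 Limits of estimation and model selection

The first theorem treats well conditioned designs and exactly sparse parameters.

**Theorem 1.** *Suppose assumptions 1 and 2 with $\eta=1/2$, and $|\beta|_0\le s=\lceil n^\sigma\rceil$ with $0\le\sigma\le1$. Define $r_n=n^{-1/2+\psi(\sigma-1/2)}$.*

1. *A polynomial-time estimator satisfies $|\widehat\beta-\beta|_\infty=O_p(r_n\log^3n)$. Every estimator satisfies*
$$\liminf_{n\to\infty}\ \sup Prob\left(|\widehat\beta-\beta|_\infty\ge r_n/\log^4n\right)\ge1/2 .$$

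2. *Define $a_n=\sqrt{\log n/n}$ if $\sigma<(1-\kappa_0)/2$, and $a_n=n^{1/m-1/2}$ if $\sigma>1/2+1/m$. In both cases a polynomial-time estimator has sup-norm error $O_p(a_n)$, and no estimator has sup-norm error $o_p(a_n)$.*

3. *If the class is restricted to i.i.d. errors, then part 1 holds with*
$$r_n=\min\{n^{1/m-1/2},\ \max(n^{-1/2},s/n)\}.$$

**Remark 2.** Cai and Guo [15] found a term $s\log p/n$ for Gaussian errors and high dimensional random designs with unknown covariance. The term $s/n$ in part 3 has a different cause. On our class of designs, least squares has error $O_p(\sqrt{\log n/n})$ for every $s$ when the errors are jointly Gaussian.

The second theorem allows every $\eta$.

**Theorem 2.** *Suppose assumptions 1 to 3. In parts 1 and 3, let $b=C_bn^{-\nu}$ with a constant $C_b>0$.*

1. *Let $s=\lceil n^\sigma\rceil$ with $0\le\sigma<\eta-\kappa_0/2$, and let $h=n^u$ with $u\in\mathbf R$. Selection is possible if $\nu<\eta-\psi(u)$ and impossible if $\nu>\eta-\psi(u)$.*

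2. *Let $s,h$ be as in part 1, with $u<-\kappa_0/2$. There is a constant $C$ such that selection is possible if $b\ge Cn^{-\eta}\sqrt{\log n}$. It is impossible if $b\le c_bn^{-\eta}\sqrt{\log n}$.*

3. *Let $s\ge2$ be fixed and $h=0$. Selection is possible if $\nu<\eta-\max\{0,\phi(2\eta)\}$ and impossible if $\nu>\eta-\max\{0,\phi(2\eta)\}$.*

*In each possible case a polynomial-time procedure succeeds.*

The estimator of [1] selects $\{j:|\widetilde\beta_j|>b\}$, where
$$\widetilde\beta=(X^TX+2\rho_nI_p)(X^TX+\rho_nI_p)^{-2}X^Ty .$$
The proof of theorem 1 in [1] shows that, under the conditions on $\rho_n$ and $|\beta|_2$ given there, this succeeds whenever $n^{1/m-\eta}=o(b)$. The next theorem shows that the estimator cannot go further.

**Theorem 3.** *Suppose $b=o(n^{1/m-\eta})$, and $0\le\rho_n=o(n^{2\eta})$ is nonrandom. There exist designs and i.i.d. errors satisfying assumptions 1 and 2 such that*
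$$Prob\big(\{j:|\widetilde\beta_j|>b\}=\mathcal N_b\big)\to0$$
*uniformly over all $\beta$ with $|\mathcal N_b|\le n/8$.*

**Remark 3.** These theorems measure the room in the selection result of [1].

1. *Threshold.* Condition (1) implies $\kappa_0<1/m$ and $(1/m-\eta)/2<-1/m$. So part 2 of theorem 2 covers the whole range (1). For example, take $\eta=1/2$, $m=8$ and $\alpha=2$. Then [1] assumes $\nu<1/8$, the limit of its estimator is $\nu=3/8$, and the limit of all procedures is $\nu=1/2$.

2. *Weak signals.* In the setting of part 1, the Gaussian exponent $\eta$ survives exactly up to $h=n^{-\kappa_0/2}$. From $h=n^{1/m}$ on, thresholded least squares has the optimal exponent.

3. *Moments.* In the setting of part 3, selection is possible for some $\nu>0$ if and only if $m>\frac{1-2\eta}{\eta(2\alpha+1)}$. This replaces the condition $m>3/\eta$.

## 4 Block median correction

Let $w_j=(w_{j1},\dots,w_{jn})^T$ be the $j$th row of $W=(X^TX)^{-1}X^T$, so $|w_j|_2\le1/\lambda_p$. Even for a bounded design, one entry of $w_j$ can carry a fixed share of its norm. The algorithm therefore deletes large weights, and applies the remaining ones to the residuals of a sparse pilot. Let $H_s(z)$ keep the $\min(s,p)$ entries of $z$ that are largest in absolute value, and set the others to zero.

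**Algorithm 1.**

**Input:** $X$, $y$, and a block length $1\le k\le n$. For selection, also $s$ and $b$.

1. Define $\bar w_{ji}=w_{ji}$ if $|w_{ji}|\le1/(\lambda_p\sqrt k)$, and $\bar w_{ji}=0$ otherwise.

2. Form the blocks $B_l=\{(l-1)k+1,\dots,\min(lk,n)\}$. Let $K=2\lceil\log n\rceil+1$. Give the blocks i.i.d. labels, uniform on $\{1,\dots,K\}$ and independent of the data. For $o\in\{0,1\}$, let $I_{og}$ be the union of the blocks $B_l$ with label $g$ and $l\equiv o\pmod 2$.

3. For $v\in\mathbf R^p$, define $T(v)\in\mathbf R^p$ by
$$T(v)_j=v_j+\sum_{o=0}^1\ \operatorname*{median}_{g=1,\dots,K}\ K\sum_{i\in I_{og}}\bar w_{ji}(y-Xv)_i .$$

4. (a) *For estimation.* Let $\widehat v$ minimize $|v|_1$ subject to $|X^T(y-Xv)|_\infty\le\sqrt n\log n$. Return $\widehat\beta=T(\widehat v)$.

   (b) *For selection.* Start from $z=Wy$ and repeat $z\leftarrow T(H_s(z))$ for $\lceil\log n\rceil$ rounds. Return $\widehat{\mathcal N}=\{j:|z_j|>b\}$.

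**Theorem 4.** *Suppose assumptions 1 and 2. Let $\beta^\circ$ be a nonrandom vector with $|X(\beta-\beta^\circ)|_\infty\le h$. With probability tending to $1$ uniformly, all $v\in\mathbf R^p$ simultaneously satisfy*
$$|T(v)-\beta|_\infty\le\frac C{n^\eta}\left[\sqrt{\log n}+\log^2n\left\{\Big(\frac nk\Big)^{1/m}k^{-\alpha}+\sqrt k\,\big(|v-\beta^\circ|_1+h\big)\right\}\right].\tag{3}$$
*For independent errors, the term $(n/k)^{1/m}k^{-\alpha}$ can be omitted.*

Since (3) holds for all $v$ at once, the pilot may use the same data.

## 5 The least favorable model

**Example 1.** The model has three parameters: an integer $1\le k\le n^{2\eta}/2$, a size $t\ge0$, and a probability $0<\pi_n\le1/4$.

*Design.* The matrix
$$U_1=\frac12\begin{pmatrix}1&-1&-1&-1\\1&1&-1&1\\1&1&1&-1\\1&-1&1&1\end{pmatrix}$$
is orthogonal, and $U_1^2=-U_1^T$. Let $q\ge1$ be the largest power of $4$ with $2kq\le n^{2\eta}$. Let $U$ be the $q\times q$ Kronecker power of $U_1$, with $U=1$ if $q=1$. All entries of both $U$ and $U^2$ equal $\pm q^{-1/2}$. Define $\ell=\sqrt{kq}$ and $N=q\lfloor n/(2kq)\rfloor$. Then
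$$n^{2\eta}/8<\ell^2\le n^{2\eta}/2,\qquad n/(4k)\le N\le n/(2k).\tag{4}$$

Let $V$ be the $N\times N$ block diagonal matrix with blocks $U$, and let $p=2N$. Form $X$ by repeating each row of
$$\sqrt q\begin{pmatrix}0&V\\-V&V^2\end{pmatrix}=\sqrt q\;O\,(G\otimes I_N)\,O,\qquad O=\begin{pmatrix}I_N&0\\0&V\end{pmatrix},\quad G=\begin{pmatrix}0&1\\-1&1\end{pmatrix},\tag{5}$$
$k$ times in succession, and appending $n-2Nk$ zero rows. The entries of $X$ lie in $\{0,\pm1\}$, and its singular values are $\ell(\sqrt5\pm1)/2$. By (4), assumption 1 holds.

For $J\le N$, define $\theta_J=\ell^{-1}(\mathbf 1_J,\,V^T\mathbf 1_J)\in\mathbf R^{2N}$. From (5),
$$X\theta_J=k^{-1/2}\mathbf 1_{B_J}.\tag{6}$$

*Errors.* Let $e_i=(\xi_i,\zeta_i)$, with all components i.i.d. standard normal. Such a pair can be coded as one real random variable. With $\bar\Phi$ the normal upper tail function, define
$$Z_l=\frac1{\sqrt k}\sum_{i=(l-2)k+2}^{(l-1)k+1}\zeta_i,\qquad f(x)=\min\Big\{1,\max\Big(0,2-\frac{\bar\Phi(x)}{\pi_n}\Big)\Big\},\qquad F_l=f(Z_l).$$
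The $F_l$ are i.i.d., with $Prob(F_l=1)=\pi_n$ and $Prob(F_l>0)=2\pi_n$. Set
$$\epsilon_i=\xi_i+\frac t{\sqrt k}(F_l-\mathbf EF_l),\qquad i\in B_l .\tag{7}$$
These errors are identically distributed, and they are independent if $k=1$.

**Remark 4.** The example explains the function $\psi$. By (6) and (7), the parameter $t\theta_J$ has the same effect on $y$ as one additional burst $F_J=1$. Up to logarithms, assumption 2 allows many such bursts in the sample when $t\le(n/k)^{1/m}k^{-\alpha}$. The small coefficients of $t\theta_J$ contribute at most $t/\sqrt k$ to each observation, so assumption 3 allows $t\le\sqrt k\,h$. These two constraints are the two terms in braces in (3).

For theorem 1, moment matching replaces the small coefficients by $s$ randomly placed ones, and $s/\sqrt n$ takes the role of $h$.

## 6 Conclusion

Under the assumptions of [1], the factor $n^{1/m}$ is a real cost of the ridge estimator, and a block median correction removes it. When $\beta$ has more nonzero entries or larger weak signals, part of this factor becomes unavoidable for every method, and eventually all of it does.

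The results concern the worst case over designs and errors, and the errors (7) are non-stationary when $k>1$. We have not determined the logarithmic factor in the middle range of theorem 1, or the analogue of that theorem for $\eta<1/2$. Selection with growing sparsity outside the range of theorem 2 also remains open.

## Appendix A. Moment and maximal inequalities

Define $\mathcal G_l=\sigma(e_l,e_{l+1},\dots)$ and $D_{il}=\mathbf E(\epsilon_i|\mathcal G_l)-\mathbf E(\epsilon_i|\mathcal G_{l+1})$ for $l\le i$. Since $D_{il}=\mathbf E(\epsilon_i-\epsilon_{i,i-l}|\mathcal G_l)$, we have $\|D_{il}\|_m\le\delta_{i-l}$. For $k\ge0$, define
$$\epsilon_i^{(k)}=\sum_{l\le i-k}D_{il}.$$
Martingale convergence gives $\epsilon^{(0)}=\epsilon$. For $k\ge1$, the difference $\epsilon_i-\epsilon_i^{(k)}=\mathbf E(\epsilon_i|\mathcal G_{i-k+1})$ is a function of $e_{i-k+1},\dots,e_i$.

For a fixed lag $j$, the variables $D_{i,i-j}$, $i=n,\dots,1$, are martingale differences. As in appendix A of [1], we apply Burkholder's inequality and sum over $j$. This gives a constant $C_1$ such that, for all $a\in\mathbf R^n$ and all $k$,
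$$\|a^T\epsilon\|_m\le C_1|a|_2,\qquad\|a^T(\epsilon-\epsilon^{(k)})\|_m\le C_1|a|_2 .\tag{8}$$
A union bound over the rows of $W$ yields
$$|Wy-\beta|_\infty=O_p(n^{1/m-\eta}).\tag{9}$$

Such a union bound costs the $m$th root of the number of linear forms. The next lemma avoids this cost by using one exceptional event for the quadratic variations of all the forms.

**Lemma 1.** *Suppose assumption 2. Let $k\ge0$, $1\le r\le n$ and $\omega>0$. Let $\mathcal A$ be a nonrandom set of at most $n^2$ vectors with $|a|_2\le1$ and $|a|_\infty\le r^{-1/2}$. With probability at least $1-2^{m+1}\omega^{-m}-2n^{-2}$,*
$$\max_{a\in\mathcal A}|a^T\epsilon^{(k)}|\le4\omega\,\Theta_k\,(n/r)^{1/m}\sqrt{\log n}.$$

*Proof.* We may assume $\Theta_k>0$. Define $A_{il}=|D_{il}|+\mathbf E(D_{il}^2|\mathcal G_{l+1})^{1/2}$ for $l\le i-k$, and $A_{il}=0$ otherwise. Then $\|A_{il}\|_m\le2\delta_{i-l}$ for $l\le i-k$.

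Let $R_i=\sum_lA_{il}$ and $S_l=\sum_{i=1}^nA_{il}$. We have $\|R_i\|_m\le2\Theta_k$, $\|S_l\|_m\le2\Theta_k$ and $\sum_l\|S_l\|_m\le2n\Theta_k$. Hence
$$\mathbf E\Big(\sum_iR_i^m+\sum_lS_l^m\Big)\le2n(2\Theta_k)^m .$$
Put $\tau=\omega\Theta_k(n/r)^{1/m}$. By Markov's inequality, the event $\Omega=\{\sum_iR_i^m+\sum_lS_l^m\le r\tau^m\}$ has probability at least $1-2^{m+1}\omega^{-m}$.

Fix $a\in\mathcal A$. Then $a^T\epsilon^{(k)}=\sum_ld_l$, where $d_l=\sum_{i\ge l+k}a_iD_{il}$ are martingale differences as $l$ decreases. Define $z_l=\sum_i|a_i|A_{il}$. The conditional Minkowski inequality gives
$$Q:=\sum_l\big\{d_l^2+\mathbf E(d_l^2|\mathcal G_{l+1})\big\}\le\sum_lz_l^2 .$$

We bound the last sum on $\Omega$. Since $z_l\le r^{-1/2}S_l$,
$$\sum_{l:S_l>\tau}z_l^2\le r^{-1}\tau^{2-m}\sum_lS_l^m\le\tau^2 .$$
The Cauchy–Schwarz inequality gives $z_l^2\le S_l\sum_ia_i^2A_{il}$. So Hölder's inequality, with $\sum_ia_i^2\le1$ and $a_i^2\le1/r$, implies
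$$\sum_{l:S_l\le\tau}z_l^2\le\tau\sum_ia_i^2R_i\le\tau\Big(\sum_ia_i^2R_i^m\Big)^{1/m}\le\tau^2 .$$
Thus $Q\le2\tau^2$ on $\Omega$.

As in [21], the inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that, for real $\vartheta$, the partial products of
$$\exp\Big(\vartheta d_l-\frac{\vartheta^2}2\big\{d_l^2+\mathbf E(d_l^2|\mathcal G_{l+1})\big\}\Big)$$
form a supermartingale. Fatou's lemma gives $\mathbf E\exp(\vartheta a^T\epsilon^{(k)}-\vartheta^2Q/2)\le1$. Choosing $\vartheta=\pm x/(2\tau^2)$, we get
$$Prob\big(\{|a^T\epsilon^{(k)}|>x\}\cap\Omega\big)\le2\exp\big(-x^2/(4\tau^2)\big).$$
Take $x=4\tau\sqrt{\log n}$ and sum over $\mathcal A$. ∎

## Appendix B. Proof of theorem 4 and of the upper bounds

*Proof of theorem 4.* Write $y-Xv=\mu+\epsilon'+\epsilon^{(k)}$, where $\mu=X(\beta-v)$ and $\epsilon'=\epsilon-\epsilon^{(k)}$. Put $M_v=|v-\beta^\circ|_1+h$, so $|\mu|_\infty\le M_v$. For $x\in\mathbf R^n$, define
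$$\Lambda_{jog}(x)=K\sum_{i\in I_{og}}\bar w_{ji}x_i,\qquad\Lambda_{jo}(x)=\frac1K\sum_{g=1}^K\Lambda_{jog}(x).$$
The form $\Lambda_{jo}$ does not depend on the labels, and $\Lambda_{j0}(x)+\Lambda_{j1}(x)=\bar w_j^Tx$.

*Step 1: the mean.* Fix $x$ and let $c_l=\sum_{i\in B_l}\bar w_{ji}x_i$. Then $\sum_lc_l^2\le k|x|_\infty^2/\lambda_p^2$. As a function of the labels, $\Lambda_{jog}(x)$ is a sum of independent variables with values in $\{0,Kc_l\}$, and its mean is $\Lambda_{jo}(x)$. By Hoeffding's inequality,
$$|\Lambda_{jog}(x)-\Lambda_{jo}(x)|\le K\sqrt{2k\log n}\,|x|_\infty/\lambda_p$$
except with probability $2n^{-4}$.

Apply this for all $j,o,g$ to the $p$ columns of $X$ and to $X(\beta-\beta^\circ)$. The total exceptional probability is $O(K/n^2)$. By linearity, outside this event every $v$ satisfies
$$|\Lambda_{jog}(\mu)-\Lambda_{jo}(\mu)|\le K\sqrt{2k\log n}\,M_v/\lambda_p .\tag{10}$$
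The deleted weights satisfy $|w_j-\bar w_j|_1\le\lambda_p\sqrt k\,|w_j|_2^2\le\sqrt k/\lambda_p$. Since $w_j^T\mu=\beta_j-v_j$,
$$|\bar w_j^T\mu-(\beta_j-v_j)|\le\sqrt k\,M_v/\lambda_p .\tag{11}$$

*Step 2: short lags.* Condition on the labels and fix $j,o$. The values of $\epsilon'$ on different blocks of the same parity use disjoint sets of innovations. So $\Lambda_{jog}(\epsilon')$, $g=1,\dots,K$, are independent. By (8), their second moments sum to at most $K^2C_1^2/\lambda_p^2$.

Let $Y$ count the $g$ with $|\Lambda_{jog}(\epsilon')|>8C_1\sqrt K/\lambda_p$. Chebyshev's inequality gives $\mathbf EY\le K/64$. Therefore
$$Prob(Y\ge K/2)\le e^{-3K/2}\,\mathbf Ee^{3Y}\le\exp\{-3K/2+(e^3-1)K/64\}\le e^{-K}\le n^{-2}.$$
So with probability at least $1-2/n$, for every $j,o$, more than half of the $g$ satisfy
$$|\Lambda_{jog}(\epsilon')|\le8C_1\sqrt K/\lambda_p .\tag{12}$$

*Step 3: long lags.* Still conditionally on the labels, apply lemma 1 with $r=k$ and $\omega=\sqrt{\log n}$ to the $2Kp$ restrictions of the vectors $\lambda_p\bar w_j$ to the sets $I_{og}$. With probability tending to $1$,
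$$\max_{j,o,g}|\Lambda_{jog}(\epsilon^{(k)})|\le4KC_\epsilon k^{-\alpha}(n/k)^{1/m}\log n/\lambda_p .\tag{13}$$
For independent errors we can take $e_i=\epsilon_i$, and then $\epsilon^{(k)}=0$.

By (10), (12) and (13), more than half of the numbers $\Lambda_{jog}(y-Xv)$ differ from $\Lambda_{jo}(\mu)$ by at most the sum of the three right-hand sides. The same is then true of their median. Summing over $o$ and using (11) proves (3). ∎

*Proof of the upper bounds in theorem 1.* Apply lemma 1 to the columns of $X/\sqrt n$, with $k=0$, $r=n$ and $\omega=\sqrt{\log n}/(4C_\epsilon)$. With probability tending to $1$, $|X^T\epsilon|_\infty\le\sqrt n\log n$, so $\beta$ is feasible in step 4(a).

On this event we use the standard argument of [19, 20]. Put $\Delta=\widehat v-\beta$. From $|\widehat v|_1\le|\beta|_1$ we get $|\Delta|_1\le2\sqrt s|\Delta|_2$. Also
$$\lambda_p^2|\Delta|_2^2\le|X^TX\Delta|_\infty|\Delta|_1\le2\sqrt n\log n\,|\Delta|_1 .$$
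Hence $|\Delta|_1\le Cs\log n/\sqrt n$.

Let $u=\sigma-1/2$ and $k=\lceil n^\kappa\rceil$. Theorem 4 with $\beta^\circ=\beta$ and $h=0$ gives
$$\sqrt n\,|T(\widehat v)-\beta|_\infty=O_p\left(\sqrt{\log n}+n^{\phi(\kappa)}\log^2n+n^{u+\kappa/2}\log^3n\right).\tag{14}$$

- If $u<-\kappa_0/2$, choose $\kappa\in(\kappa_0,-2u)$. The last two terms of (14) tend to zero.
- If $-\kappa_0/2\le u\le1/m$, choose $\kappa=\kappa(u)$ and use (2).
- If $u>1/m$, use least squares and (9).

This proves the upper bounds in parts 1 and 2. For i.i.d. errors the middle term of (14) is absent. Choose $\kappa=0$ if $u\le1/m$, and least squares otherwise. ∎

*Proof of the upper bounds in theorem 2.* By assumption 3, thresholding $z$ at $b$ returns $\mathcal N_b$ whenever $|z-\beta|_\infty<(1-c_b)b$.

Let $\beta^\circ$ equal $\beta$ on $\mathcal N_b$ and zero elsewhere. For any $z$, put $x=|z-\beta^\circ|_\infty$. If $H_s$ drops some $j\in\mathcal N_b$, then it keeps some $j'\notin\mathcal N_b$. In that case $|z_j|\le|z_{j'}|\le x$, so $|\beta_j^\circ|\le2x$. Thus $H_s(z)-\beta^\circ$ has at most $2s$ nonzero entries, each bounded by $2x$. It follows that
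$$|H_s(z)-\beta^\circ|_1\le4s(|z-\beta|_\infty+b).$$

Let $E_r$ be the value of $|z-\beta|_\infty$ after $r$ rounds of step 4(b). By theorem 4 and (9), with probability tending to $1$ we have $E_0\le n^{1-\eta}$ and $E_{r+1}\le A_n+\gamma_n(E_r+b)$ for all $r$. Here, with $C\ge1$,
$$A_n=\frac C{n^\eta}\Big[\sqrt{\log n}+\log^2n\big\{(n/k)^{1/m}k^{-\alpha}+\sqrt k\,h\big\}\Big],\qquad\gamma_n=\frac{4Cs\sqrt k\log^2n}{n^\eta}.$$
Take $k=\lceil n^\kappa\rceil$ with $0\le\kappa<2(\eta-\sigma)$, where $\sigma=0$ in part 3. Then $\gamma_n\to0$. For large $n$ the final error is at most
$$2A_n+2\gamma_nb+n^{-\eta}\le3A_n+o(b).$$
So selection succeeds if $A_n\le(1-c_b)b/4$. It remains to choose $\kappa$.

- In part 1 with $u\le1/m$, take $\kappa=\kappa(u)\le\kappa_0$. By (2), $A_n=O(n^{\psi(u)-\eta}\log^2n)=o(b)$. For $u>1/m$, threshold $Wy$ and use (9).
- In part 2, take $\kappa_0<\kappa<\min\{-2u,2(\eta-\sigma)\}$. Then $A_n=O(n^{-\eta}\sqrt{\log n})$.
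- In part 3, take $\kappa<2\eta$ so close to $2\eta$ that $\max\{0,\phi(\kappa)\}<\eta-\nu$. Then $A_n=o(b)$. ∎

## Appendix C. Proof of the lower bounds and of theorem 3

This section uses example 1. Let $P_\beta$ be the law of $y$, let $P_\Pi$ be its mixture under a prior $\Pi$, and let $TV$ denote total variation distance. The index $J$ is always uniform on $\{1,\dots,N\}$ and independent of the errors.

We use the usual reduction to testing. Suppose two priors each give mass $1-o(1)$ to the parameter class, and their mixtures are at distance $o(1)$. Then the two error probabilities of any test sum to at least $1-o(1)$. This has two consequences.

- **(T1)** If $\mathcal N_b$ is empty under the first prior and nonempty under the second, then selection is impossible.
- **(T2)** If $\max_{j\le N}|\beta_j|$ equals $0$ under the first prior and $x$ under the second, then every estimator has $\liminf_n\sup Prob(|\widehat\beta-\beta|_\infty\ge x/2)\ge1/2$.

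The first lemma is the classical Gaussian bound.

**Lemma 2.** *Let $k=1$, $t=0$ and $0<x\le n^{-\eta}\sqrt{\log n}$. Then $TV(P_0,\,N^{-1}\sum_{J\le N}P_{x\mathbf 1_J})\to0$.*

*Proof.* The errors are i.i.d. standard normal, and the first $N$ columns of $X$ are orthogonal with length $\ell$. So the $\chi^2$ divergence of the mixture from $P_0$ is $(e^{\ell^2x^2}-1)/N$. By (4), this is at most $4/\sqrt n$. ∎

Call a sequence $(k,t,\pi_n)$ *admissible* if $\pi_n\to0$, $n\pi_n/k\to\infty$, and for large $n$ we have $2k\le n^{2\eta}$ and
$$t\,k^\alpha\pi_n^{1/m}\log n\le1,\qquad\text{or}\qquad k=1\ \text{ and }\ t\,\pi_n^{1/m}\le1 .\tag{15}$$

**Lemma 3.** *For an admissible sequence, the errors (7) satisfy assumption 2 for large $n$, and*
$$TV\Big(P_0,\ \frac1N\sum_{J\le N}P_{t\theta_J}\Big)\to0 .$$

*Proof.* The errors are centered, and (15) gives
$$\|\epsilon_i\|_m\le\|\xi_1\|_m+2t(2\pi_n)^{1/m}\le C.$$
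If $k=1$, then $\delta_0\le2C$ and $\delta_j=0$ for $j\ge1$, so assumption 2 holds.

Now suppose the first condition in (15), and take $n$ so large that $1/n\le\pi_n\le1/4$. The function $f$ varies only where $\pi_n\le\bar\Phi(x)\le2\pi_n$, and there $0\le x\le\sqrt{2\log n}$. With $\varphi$ the normal density, the Mills ratio bound gives, on this interval,
$$f'(x)=\varphi(x)/\pi_n\le2\varphi(x)/\bar\Phi(x)\le2(1+x).$$
So $f$ is Lipschitz with constant $C\sqrt{\log n}$.

Replacing one innovation in $Z_l$ changes it by $D/\sqrt k$, with $D\sim N(0,2)$. Let $F_l'$ be the new value of $F_l$. The two agree outside the event $A=\{F_l>0\}\cup\{F_l'>0\}$, which has probability at most $4\pi_n$. Hölder's inequality and $\pi_n\ge1/n$ give
$$\mathbf E|D|^m\mathbf 1_A\le\|D\|_{m\log n}^m\,(4\pi_n)^{1-1/\log n}\le C\pi_n\log^{m/2}n .$$
Hence $\|F_l-F_l'\|_m\le C\pi_n^{1/m}k^{-1/2}\log n$. By (7) and (15),
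$$\delta_j\le2\|\xi_1\|_m\mathbf 1_{j=0}+Ck^{-1-\alpha}\ \text{ for }j\le2k-2,\qquad\delta_j=0\ \text{ for }j>2k-2 .$$
Therefore $\sup_j(j+1)^\alpha\Theta_j$ is bounded by a constant depending only on $m$ and $\alpha$. This proves the first claim.

For the second claim, write $F=(F_l)_l$. By (6), the mixture is the law of the vector (7) with $F$ replaced by $F+\mathbf 1_J$ and the centering unchanged. Let $\widetilde F$ be $F$ with its $J$th entry set to $1$. Then $F+\mathbf 1_J=\widetilde F$ except with probability $2\pi_n$.

The law of $\widetilde F$ has density $(N\pi_n)^{-1}\sum_{l\le N}\mathbf 1_{F_l=1}$ with respect to the law of $F$. This density has variance at most $1/(N\pi_n)$. So the distance is at most $2\pi_n+(N\pi_n)^{-1/2}$, which tends to zero by (4). ∎

*Proof of the lower bounds in theorem 2.* The vectors $0$ and $(b/c_b)\mathbf 1_J$ satisfy assumption 3 for all $s\ge1$ and $h\ge0$. So lemma 2 and (T1) prove part 2. They also prove part 1 when $\psi(u)=0$, and part 3 when $\phi(2\eta)\le0$.

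In the remaining cases, take $t=\ell b/c_b=O(n^{\eta-\nu})$ and $\pi_n=k\log n/n$. Suppose $k\le n^{2\eta}/2$ has order $n^\kappa$, with $\kappa<1$ and $\eta-\nu<\phi(\kappa)$. Then the sequence is admissible. By lemma 3 and (T1), it suffices to find such a $k$ for which $t\theta_J$ satisfies assumption 3.

In part 1 with $\psi(u)>0$, take $k=\lceil n^{\kappa(u)}\rceil$. Since $\kappa(u)\le\kappa_0<2\eta$, we have $q\to\infty$. The vector $t\theta_J$ has one entry equal to $b/c_b$. For large $n$, its other entries are at most $b/(c_b\sqrt q)\le c_bb$ in absolute value. By (5) and (2), their total contribution to any observation is at most
$$t/\sqrt k=o\big(n^{\psi(u)-\kappa(u)/2}\big)=o(n^u).$$

In part 3 with $\phi(2\eta)>0$, we have $2\eta<\kappa_0<1$. Take $k=\lfloor n^{2\eta}/2\rfloor$. Then $q=1$, and $t\theta_J$ has exactly two nonzero entries, both equal to $b/c_b$. ∎

For theorem 1, the vector $t\theta_J$ may have too many nonzero entries. The next lemma shows that a slightly shifted sparse prior can be replaced by another sparse prior.

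**Lemma 4.** *Let $L=\lceil\log n\rceil$, $d>0$ and $\varrho=4L^2d\le1/2$. Let $\mu_0$ put mass $1-\varrho$ at $0$, and mass $\varrho/(2L)$ at each point $i/L$ with $0<|i|\le L$. There is a probability measure $\mu_+$ with $\mu_+(\{0\})\ge1-2\varrho$ and the following property. If $c\sim\mu_0$, $c'\sim\mu_+$, and $Z$ is an independent standard normal variable, then for large $n$*
$$TV\big(\sqrt2(c+d)+Z,\ \sqrt2c'+Z\big)\le n^{-2}.$$

*Proof.* Take the $2L+1$ nodes $x_0=0$ and $x_i=d+i/L$, $0<|i|\le L$. Since $d\le1/(2L)$, we have $1/(2L)\le|x_i|\le2$ for $i\ne0$. Let $Q_i$ be the Lagrange basis polynomials of these nodes. For $i\ne0$,
$$|Q_i(d)|=\frac d{|x_i|}\prod_{j\ne0,i}\frac{|j|}{|i-j|}=\frac d{|x_i|}\cdot\frac{(L!)^2}{(L-i)!\,(L+i)!}\le2Ld=\frac\varrho{2L}.$$

Let $\mu_+$ put mass $(1-\varrho)Q_i(d)+\varrho/(2L)$ at $x_i$ for $i\ne0$, and mass $(1-\varrho)Q_0(d)$ at $0$. Its total mass is $1$, because $\sum_iQ_i=1$. Each mass away from $0$ lies in $[0,\varrho/L]$, so the mass at $0$ is at least $1-2\varrho\ge0$.

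Interpolation is exact for polynomials of degree at most $2L$. Hence $c'$ and $c+d$ have the same first $2L$ moments. Both take values in $[-2,2]$.

With $He_r$ the Hermite polynomials, $\varphi(x-a)=\varphi(x)\sum_{r\ge0}a^rHe_r(x)/r!$ and $\int He_rHe_{r'}\varphi=r!\,\mathbf 1_{r=r'}$. The $r$th moments of $\sqrt2(c+d)$ and $\sqrt2c'$ differ by at most $2\cdot8^{r/2}$. The Cauchy–Schwarz inequality therefore bounds the distance by $(\sum_{r>2L}8^r/r!)^{1/2}$. Since $8^r/r!\le e^{-2r}$ for large $r$, this is at most $n^{-2}$ for large $n$. ∎

**Lemma 5.** *Let $\eta=1/2$, and let $(k,t,\pi_n)$ be admissible with $t>0$ and $k=O(n^{\kappa_0})$. Suppose*
$$t\sqrt{n/k}\,\log^2n=o(s).\tag{16}$$
*Then, in example 1, every estimator satisfies*
$$\liminf_n\ \sup_{|\beta|_0\le s}Prob\left(|\widehat\beta-\beta|_\infty\ge\frac t{2\sqrt n}\right)\ge\frac12 .$$

*Proof.* Put $d=t/\sqrt q$. For large $n$, admissibility gives $t\le\pi_n^{-1/m}\le(n/k)^{1/m}$, and (4) gives $q>n/(8k)$. Since $m>2$ and $\kappa_0<1$, we get $\varrho=4L^2d\to0$. So lemma 4 applies. Let $\mu_-$ be the reflection of $\mu_+$. As $\mu_0$ is symmetric, $\mu_-$ has the same property for the shift $-d$.

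Let $c\in\mathbf R^N$ have i.i.d. entries with law $\mu_0$, independent of $J$. Given $J$, let $c'\in\mathbf R^N$ have independent entries, where $c_l'$ has law $\mu_0$, $\mu_+$ or $\mu_-$ according as $V_{Jl}$ is zero, positive or negative. Define three priors by
$$\Pi_0:\ \beta=\ell^{-1}(0,c),\qquad\Pi_*:\ \beta=\ell^{-1}(0,c)+t\theta_J,\qquad\Pi_1:\ \beta=\ell^{-1}(t\mathbf 1_J,c').$$

The laws $P_{\Pi_0}$ and $P_{\Pi_*}$ arise from the two laws in lemma 3 by adding the same independent vector $\ell^{-1}X(0,c)$. Hence $TV(P_{\Pi_0},P_{\Pi_*})\to0$.

To compare $\Pi_*$ with $\Pi_1$, condition on $J$ and $F$. Let $X_2$ consist of the last $N$ columns of $X$, so $X_2^TX_2=2\ell^2I_N$. Under both priors, $y$ equals the same fixed vector plus $\ell^{-1}X_2c''+\xi$. Here $c''=c+tV^T\mathbf 1_J$ under $\Pi_*$, and $c''=c'$ under $\Pi_1$.

After an orthogonal transformation, the random part consists of the $N$ independent variables $\sqrt2c_l''+N(0,1)$ and of independent pure noise. The entries of $tV^T\mathbf 1_J$ lie in $\{0,\pm d\}$. Applying lemma 4 to each coordinate gives $TV(P_{\Pi_*},P_{\Pi_1})\le N/n^2\to0$.

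Finally, by (4) and (16), both $\mathbf E|c|_0$ and $\mathbf E|c'|_0$ are at most
$$2\varrho N\le Ct\sqrt{n/k}\,\log^2n=o(s).$$
By Markov's inequality, $|c|_0\le s-1$ and $|c'|_0\le s-1$ with probability tending to $1$. So $\Pi_0$ and $\Pi_1$ give mass $1-o(1)$ to $\{|\beta|_0\le s\}$. Now apply (T2) with $x=t/\ell\ge t/\sqrt n$. ∎

*Proof of the lower bounds in theorem 1.* By lemma 2 and (T2), for every $s\ge1$ any estimator has error at least $\frac12\sqrt{\log n/n}$ with worst-case probability at least $1/2-o(1)$. This bound uses i.i.d. errors. It settles parts 1 and 2 for $\sigma<(1-\kappa_0)/2$, and part 3 for $\sigma<1/2$.

For the rest of part 1, let $u=\sigma-1/2\ge-\kappa_0/2$. Take
$$k=\lceil n^{\kappa(u)}\rceil,\qquad\pi_n=k\log n/n,\qquad t=2n^{\psi(u)}/\log^4n .$$
This sequence is admissible because $\phi(\kappa(u))=\psi(u)$. Condition (16) holds by (2). Lemma 5 gives the claim.

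For the rest of part 3, take $k=1$, $\pi_n=\log n/n$ and $t=2\min(n^{1/m},s/\sqrt n)/\log^4n$. The errors are i.i.d., the sequence is admissible, and (16) holds. Lemma 5 applies again.

For the rest of part 2, let $\sigma>1/2+1/m$, and suppose some estimator has error $o_p(n^{1/m-1/2})$. Then there is a sequence $\varepsilon_n\to0$, with $\varepsilon_n\ge1/\log n$, such that
$$\sup Prob\big(|\widehat\beta-\beta|_\infty\ge\varepsilon_nn^{1/m-1/2}\big)\to0 .$$
Take $k=1$, $t=2\varepsilon_nn^{1/m}$ and $\pi_n=t^{-m}$. This sequence is admissible through the second condition in (15), and it satisfies (16). Lemma 5 gives a contradiction. ∎

*Proof of theorem 3.* Take $k=1$, and choose $t$ with $\max(1,n^\eta b)=o(t)$ and $t=o(n^{1/m})$. Put $\pi_n=t^{-m}$. This sequence is admissible, so the i.i.d. errors (7) satisfy assumption 2.

Let $r=\rho_n/\ell^2\to0$ and $G_r=(G^TG+2rI_2)(G^TG+rI_2)^{-2}G^T$. Then $G_r\to G^{-1}$, and in particular $(G_r)_{11}\to1$. By (5),
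$$\widetilde\beta=\ell^{-1}O^T(G_r\otimes I_N)O^T(y_1,\dots,y_{2N})^T .$$
So for $j\le N$,
$$\widetilde\beta_j=\ell^{-1}(G_r)_{11}(\xi_j+tF_j)+Y_j ,$$
where $Y_j$ is a function of $\beta$ and $\epsilon_{N+1},\dots,\epsilon_{2N}$.

Condition on these errors. The events $\{|\widetilde\beta_j|\le b\}$, $j\le N$, are then independent. Each confines $\xi_j+tF_j$ to an interval of length $2\ell b/(G_r)_{11}=o(t)$. For large $n$, such an interval misses $[-1,1]$ or misses $[t-1,t+1]$, and $\xi_j+tF_j$ falls in each of these two sets with probability at least $\pi_n/2$.

By (4), at least $n/8$ indices $j\le N$ lie outside $\mathcal N_b$. Correct selection requires $|\widetilde\beta_j|\le b$ for all of them, so its probability is at most $(1-\pi_n/2)^{n/8}$. This tends to zero because $n\pi_n\to\infty$. ∎
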